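# Nearly minimax denoising of curved edges by the convex non-convex total variation model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex non-convex total variation (CNC-TV) denoising preserves edges better than total variation (TV) denoising in experiments. We prove that it can improve the rate of convergence, and that the improved rate is optimal up to logarithms. We observe $n$ pixels in Gaussian noise of fixed variance. The true pixel values are averages of a piecewise constant function whose jumps are bounded below and whose edges are separated closed curves of Hölder smoothness $\alpha\in(1,2]$. The TV of a digital image is taken to be the least isotropic variation of a function with the given pixel averages. With a regularization parameter depending on $n$ and $\alpha$, the strongly convex Moreau-enhanced model has mean squared error $O(n^{-(4\alpha-1)/(4\alpha+2)}\log^7n)$, and no estimator has a better exponent on this class. For $\alpha=2$ the exponent is $7/10$. Without the non-convex term, the best exponent at a disc is $3/5$. With the anisotropic finite-difference TV, no fixed choice of parameters obeying the convexity condition has a worst-case exponent above $1/2$.

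**Keywords:** total variation regularization; convex non-convex strategy; minimax rate; oracle inequality; image denoising

**Mathematics Subject Classification:** 49Q20, 62G05, 68U10

## 1. Introduction

In the standard model of image denoising one observes

$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1.1}$$

where $\theta^*\in\mathbb R^n$ is the clean image. Write $\|\theta\|^2=\frac1n\sum_i\theta_i^2$. The TV estimator [2] is

$$\hat\theta_{TV}=\arg\min_\theta\ \tfrac12\|y-\theta\|^2+\lambda\,\mathrm{TV}(\theta). \tag{1.2}$$

A large $\lambda$ smooths the edges along their length, but it also lowers the contrast. The convex non-convex (CNC) strategy [3, 4] counters this by subtracting a smoothed copy of the penalty while keeping the cost function convex. We study the model

$$\hat\theta=\arg\min_\theta\ \tfrac12\|y-\theta\|^2+\lambda\,\mathrm{TV}(\theta)-H(\theta),\qquad H(\theta)=\min_v\Big\{\lambda\,\mathrm{TV}(v)+\tfrac\gamma2\|\theta-v\|^2\Big\}, \tag{1.3}$$

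with a fixed $\gamma\in(0,1)$.

Zhu, Zeng, Chen, Zhou and Zou [1] asked for a theoretical justification of the advantage of CNC-TV over TV. They gave an oracle inequality modelled on that of Hütter and Rigollet [5] and compared the two upper bounds. Such a comparison does not show that one estimator converges faster than the other.

For an image with curved edges, the bound of [5] has order $n^{-1/2}$ up to logarithms. About $\sqrt n$ pixels meet an edge, so this bound allows every edge pixel to be wrong by a constant. To show that edge pixels are actually denoised, one must go below $n^{-1/2}$.

We do this for pixel averages of piecewise constant functions with separated $C^\alpha$ edges and jumps bounded below (Definition 2.1), at a fixed noise level. In (1.2) and (1.3), TV denotes the isotropic digitization (2.2). Our contributions are the following.

- We prove an oracle inequality for (1.3) whose remainder decreases as $\lambda$ grows, over a polynomially wide range of $\lambda$ (Theorem 3.2).
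- For $1<\alpha\le2$ and a suitable $\lambda$, we deduce the rate $n^{-(4\alpha-1)/(4\alpha+2)}\log^7n$, and we prove a minimax lower bound with the same exponent (Theorem 3.3).
- We show that both isotropy and the non-convex term are needed (Theorems 4.1 and 4.2). In particular, (1.3) beats (1.2) with any deterministic $\lambda$ by a power of $n$ in worst-case risk whenever $\alpha>11/8$.

For $\alpha=2$, the worst-case mean squared errors are as follows, up to logarithms.

| Estimator | Error |
|---|---|
| Anisotropic finite-difference TV or CNC-TV, any fixed parameters obeying the convexity condition | at least $n^{-1/2}$ |
| Isotropic TV (1.2), any deterministic $\lambda$ | at least $n^{-3/5}$ |
| Isotropic CNC-TV (1.3), $\lambda=n^{-1/10}$ | $n^{-7/10}$ |
| Any estimator | at least $n^{-7/10}$ |

Section 2 reviews related work and collects tools. Section 3 analyzes the CNC-TV model, Section 4 compares it with the other models, and Section 5 concludes.

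**Notation:** The square $\Omega=(0,1)^2$ is divided into $n$ pixels of side $h=n^{-1/2}$. We identify $\mathbb R^n$ with the pixel-constant functions, so that $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are those of $L^2(\Omega)$. The orthogonal projection $P$ averages over each pixel. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, and $L=\log n$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\sigma,\gamma,\alpha$ and the class constant $M$. Throughout, $n$ is assumed to exceed such a constant.

## 2. Preliminaries and related work

### 2.1. Non-convex TV regularization

Given a difference matrix $D$ and a matrix parameter $B$, the generalized Moreau envelope penalty of [4] is

$$\Psi_B(D\theta)=\|D\theta\|_1-\min_v\Big\{\|v\|_1+\tfrac12|B(D\theta-v)|^2\Big\}. \tag{2.1}$$

In [1, (3.4)], $BD$ is chosen to be a multiple of the identity. The substitution $v=Du$ then gives Selesnick's Moreau-enhanced penalty [3], which has the form used in (1.3).

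We keep this choice but change the digitization of TV. For $u\in L^2(\Omega)$, extended by zero, let $J(u)=\int_{\mathbb R^2}|\nabla u|$ be its isotropic total variation. Define the norm

$$\mathrm{TV}(\theta)=\min\{J(u):Pu=\theta\},\qquad\theta\in\mathbb R^n. \tag{2.2}$$

The minimum exists by compactness in $BV$. This definition is in the spirit of the isotropic discretizations in [12, 13]. Section 3.4 gives a finite version of it.

### 2.2. Performance analysis results

TV denoising is minimax up to logarithms over discrete bounded-variation balls, where the rate is $n^{-1/2}$ [5, 6]. Faster rates are known for axis-parallel rectangles. Chatterjee and Goswami [7] obtained the exponent $3/4$ for the ideally constrained estimator, and Zhang [8] obtained it for the penalized estimator. These results do not cover curved edges.

For $C^\alpha$ edges and continuous $L^2$ loss, the classical minimax exponent is $\alpha/(\alpha+1)$ [9]. It is approached with directional dictionaries such as wedgelets [10] and, for $\alpha=2$, curvelets [11]. The pixel loss used in [1, 5] has a different exponent on area-sampled images, because moving an edge by $\delta<h$ costs about $\delta^2/h$ rather than $\delta$.

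Contrast can also be restored by Bregman iteration or refitting [14, 15], but those papers give no rates for curved edges. We know of no published result showing that a TV-type estimator attains the minimax exponent in the setting below.

**Definition 2.1.** Let $\mathcal C(M)$ be the set of functions $f=\sum_{k=1}^{k_0}c_k1_{E_k}$ with $1\le k_0\le M$ and $1/M\le|c_k|\le M$ that satisfy the following conditions.

- Each $E_k$ is the interior of a closed curve $\Gamma_k$ with a $C^1$ parametrization $\beta_k:\mathbb R/\mathbb Z\to\Omega$ such that $|s-s'|/M\le|\beta_k(s)-\beta_k(s')|\le M|s-s'|$.
- The curves are at distance at least $1/M$ from each other and from $\partial\Omega$. They may be nested.

For $1<\alpha\le2$, the class $\mathcal C_\alpha(M)$ is defined by the further condition $|\beta_k'(s)-\beta_k'(s')|\le M|s-s'|^{\alpha-1}$.

Our proof uses several known ideas. Bounding the error by the distance from the noise to a subdifferential follows [18]. The minimal-norm subgradient is central in [16], and explicit TV evolutions of convex sets are computed in [17]. Dual variables with a square-root profile near a jump appear in one-dimensional analyses [19, 20]. The main new step is the construction of a dual field that absorbs the noise inside the edge pixels.

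### 2.3. Tools from convex analysis and probability

We use the following standard facts; see [21].

**(F1)** Let $\mathcal K=\{p\in L^2:\langle p,u\rangle\le J(u)\text{ for all }u\}$. A function $p\in L^2$ belongs to $\mathcal K$ if and only if $p=\operatorname{div}z$ in $\Omega$ for a field with $|z|\le1$. Moreover, $\partial J(u)=\{p\in\mathcal K:\langle p,u\rangle=J(u)\}$. By (2.2), a pixel-constant $q$ lies in $\mathcal K$ if and only if $\langle q,\theta\rangle\le\mathrm{TV}(\theta)$ for all $\theta$.

**(F2)** We have $\|u\|\le J(u)$. For $\mu>0$, the proximal map of $\mu J$ does not increase $L^\infty$ distances.

**(F3)** Bounded fields with divergence in $L^2$ have normal traces on $C^1$ curves and satisfy the Gauss–Green formula. Gluing two such fields with equal normal traces creates no singular divergence.

**Lemma 2.1.** *Let $t\mapsto c(t)\in\mathbb R^n$ be a deterministic path whose $\ell_1$-variation is at most $n^2$. With probability at least $1-n^{-5}$, we have $\max_i|\varepsilon_i|\lesssim\sqrt L$ and*
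$$\Big|\sum_ic_i(t)\varepsilon_i\Big|\lesssim\sqrt L\,\big(|c(t)|+n^{-2}\big)\quad\text{for all }t.$$

*Proof.* The path has an $n^{-2}$-net in $\ell_1$ with at most $n^4+1$ points. Apply the Gaussian tail bound and a union bound to these points and to the coordinates $\varepsilon_i$. ∎

**Lemma 2.2.** *(a) Let $G$ be bounded on a square $Q$ of side $s$, with mean $G_Q$. Then $(G-G_Q)1_Q=\operatorname{div}\zeta$ for a field supported in $Q$ with $|\zeta|\le2s\operatorname{osc}_QG$.*

*(b) Let $A$ be a fixed union of pixels. With probability at least $1-n^{-5}$, we have $\varepsilon1_A=\operatorname{div}\zeta$ in $\Omega$ for a field with $|\zeta|\lesssim hL^{3/2}$.*

*Proof.* (a) Take $Q=[0,s]^2$ and let $\bar G(x_2)$ be the mean of $G$ in $x_1$. Put $\zeta_1=\int_0^{x_1}(G-\bar G)$ and $\zeta_2=\int_0^{x_2}(\bar G-G_Q)$. The normal component vanishes on $\partial Q$.

(b) Embed $\Omega$ in a pixel-aligned square of side $2^jh\le2$. With the stated probability, the mean of $\varepsilon1_A$ on every dyadic subsquare of side $s\ge h$ is $O(\sqrt L\,h/s)$. Apply (a) to the differences of consecutive dyadic averages. Each of the $O(L)$ scales contributes $O(h\sqrt L)$. The overall mean is the divergence of a linear field of the same size. ∎

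## 3. CNC-TV

We first check convexity. We then construct dual certificates and derive the error bounds from them.

### 3.1. Convexity condition

The following observation is due to Selesnick [3], whose argument applies to any norm.

**Theorem 3.1.** *For $0<\gamma<1$, the cost function in (1.3) is $(1-\gamma)$-strongly convex. Its unique minimizer satisfies $\|\hat\theta\|\le2\|y\|$.*

*Proof.* The function $\frac\gamma2\|\theta\|^2-H(\theta)$ is a supremum of affine functions, which gives strong convexity. Since $H\le\lambda\mathrm{TV}$, comparison with $\theta=0$ gives $\|y-\hat\theta\|\le\|y\|$. ∎

### 3.2. Dual certificates

Assume that

$$hL^{14}\le\lambda\le h^{1/5}, \tag{3.1}$$

and set

$$w=\sqrt{\lambda h},\qquad\kappa=\sqrt{h/w},\qquad K=\kappa/\lambda,\qquad R=h^2/w,\qquad\rho=100hL.$$

Here $w$ is the length over which the model averages along an edge, and $\kappa$ is the noise left in an edge pixel after this averaging. The number $K$ is the admissible curvature, and $R$ is the target error. We will repeatedly use

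$$\kappa\le L^{-7/2},\qquad K\ge1,\qquad Kw=\kappa^3,\qquad R=\kappa^2h=\kappa^4w=\frac{\kappa^2w^2}{\lambda}=K\kappa w^2. \tag{3.2}$$

Let $\mathcal S_\lambda(M)$ be the set of $f\in\mathcal C(M)$ having $C^3$ parametrizations with $|\beta_k''|\le MK$ and $|\beta_k'''|\le MK/w$. Fix such an $f$ throughout this subsection. Put $\Gamma=\bigcup_k\Gamma_k$ and $d(x)=\operatorname{dist}(x,\Gamma)$.

For $x,x'\in\Gamma$, the distance from $x'$ to the tangent line at $x$ is $O(K|x-x'|^2)$. By Federer's criterion for positive reach [22, Theorem 4.18], $\Gamma$ therefore has a tubular neighborhood in $\Omega$ of radius $r_0=c/K$. On this tube, let $\nu$ be the gradient of the signed distance, directed toward the side where $f$ is smaller. Then $\nu$ is $O(K)$-Lipschitz, $\operatorname{div}\nu$ is $O(K/w)$-Lipschitz, and the level curves of $d$ have length $O(1)$. By (F3),

$$\langle\operatorname{div}z,f\rangle=\sum_k|c_k|\int_{\Gamma_k}z\cdot\nu,\qquad J(f)=\sum_k|c_k|\operatorname{length}(\Gamma_k). \tag{3.3}$$

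Hence a field with $|z|\le1$ and $\operatorname{div}z\in L^2$ satisfies $\operatorname{div}z\in\partial J(f)$ exactly when $z\cdot\nu=1$ on $\Gamma$.

The first lemma identifies the loss of contrast that the term $H$ will cancel.

**Lemma 3.1.** *There is $p_0\in\partial J(f)\cap\partial J(f-\frac\lambda\gamma p_0)$ with $|p_0|\lesssim K$ and $\|p_0\|^2\lesssim K$, such that*

$$\|p-p_0\|^2\le\|p\|^2-\|p_0\|^2\quad\text{for all }p\in\partial J(f). \tag{3.4}$$

*Proof.* The function $\tilde p=\operatorname{div}((1-d/r_0)_+\nu)$ lies in $\partial J(f)$, with $|\tilde p|\lesssim K$ and $\|\tilde p\|^2\lesssim K$. Put $\mu=\lambda/\gamma$, $v=\operatorname{prox}_{\mu J}(f)$ and $p_0=(f-v)/\mu\in\partial J(v)$. Since $f=\operatorname{prox}_{\mu J}(f+\mu\tilde p)$, (F2) gives $|p_0|\lesssim K$.

Thus $\mu|p_0|\lesssim\kappa\to0$. For $0\le s\le2$, the jump of $f-s\mu p_0$ across $\Gamma$ therefore has the same sign as that of $f$. Off $\Gamma$, its variation measure is $s\mu|\nabla p_0|$. It follows that
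$$s\mapsto J(f-s\mu p_0)-\langle p_0,f-s\mu p_0\rangle$$
is affine on $[0,2]$. It is nonnegative and vanishes at $s=1$, so it also vanishes at $s=0$. Hence $p_0\in\partial J(f)$.

For $p\in\partial J(f)$, monotonicity of $\partial J$ gives $\langle p-p_0,f-v\rangle\ge0$, which is (3.4). Taking $p=\tilde p$ bounds $\|p_0\|$. ∎

We have little control over the field that represents $p_0$. The next lemma makes it explicit near $\Gamma$ at a small cost.

**Lemma 3.2.** *For $0<t\le16w$, there is a field $z_t$ with $|z_t|\le1$ and $z_t=\nu$ on $\{d\le t\}$, such that $p_t=\operatorname{div}z_t$ satisfies*
$$|p_t|\lesssim K,\qquad\|p_t-p_0\|^2\le\|p_t\|^2-\|p_0\|^2\lesssim K^2t.$$

*Proof.* Write $p_0=\operatorname{div}z_0$ with $|z_0|\le1$. We cut $\Omega$ along $\Gamma$ and insert a band. Define $\Phi:\Omega\setminus\Gamma\to\{d>2t\}$ to be the identity outside the tube, and set
$$\Phi(x+s\nu(x))=x+\big(s+2t\operatorname{sgn}(s)(1-|s|/r_0)\big)\nu(x),\qquad x\in\Gamma,\quad0<|s|<r_0.$$
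Then $\nabla\Phi=I+O(Kt)$. The Piola transform $\tilde z$, defined by $\tilde z\circ\Phi=(\nabla\Phi)z_0/\det\nabla\Phi$, satisfies
$$|\tilde z|\le1+O(Kt),\qquad(\operatorname{div}\tilde z)\circ\Phi=p_0/\det\nabla\Phi.$$
It preserves fluxes. Its normal trace at $x\pm2t\nu(x)$ is therefore $(1\pm2t\,k(x))^{-1}$, where $k=\operatorname{div}\nu$ on $\Gamma$.

Let $c_t=1-CKt$ with $C$ large, and put $z_t=c_t\tilde z$ on $\{d>2t\}$. On $\{d\le2t\}$, put $z_t=\psi\nu$. Here $\psi=1$ on $\{d\le t\}$, and $\psi$ is continued affinely along each normal to the value $c_t(1\pm2tk)^{-1}$ at distance $2t$.

The normal traces match, $|z_t|\le1$, and $|p_t|\lesssim K$. The band contributes $O(K^2t)$ to $\|p_t\|^2$, and its complement contributes at most $\|p_0\|^2$. Finally, $p_t\in\partial J(f)$, so (3.4) applies. ∎

We next write almost all of the noise as a divergence. The field may be large in the direction of the edge, but its normal component must satisfy a much smaller one-sided bound. Define
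$$s(t)=\kappa\big(h\min\{\max\{t,h\},w\}\big)^{1/2},$$
which increases from $\kappa h$ to $h$.

**Lemma 3.3.** *With probability at least $1-n^{-2}$, there are fields $\zeta,\zeta'$, a pixel-constant function $r$ and a function $G_1$ such that $\operatorname{div}(\zeta+\zeta')=\varepsilon-r+G_1$ and the following hold.*

*(a) $\|r\|^2+\|G_1\|^2\lesssim L^6R$ and $h|G_1|\lesssim L^3R$.*

*(b) $\langle\operatorname{div}(\zeta+\zeta'),f\rangle=0$.*

*(c) $\zeta'=0$ on $\{d\le w\}$, and $|\zeta'|\lesssim L^3h$.*

*(d) $\zeta=0$ on $\{d>16w\}$, $|\zeta|\lesssim L^3\kappa w$, and $\zeta\cdot\nu\le CL^3\big(R+s(d)1_{\{d\ge\rho/3\}}\big)$.*

*Proof.* **Step 1. Local coordinates.** Tile the plane by squares made of pixels, with a common side in $[w,2w]$. Call a square a block if it meets $\{d\le2w\}$. There are $O(1/w)$ blocks.

Fix a block $W$. Since $Kw\to0$, after a symmetry of the grid we may assume the following: within distance $100w$ of $W$, the set $\Gamma$ is the graph of a function $g$ with $|g'|\le2$, and $\nu$ has positive vertical component. Let $I=[x_0,x_1)$ be the base of $W$. Give the point $(x,g(x)+\tau)$ the coordinates $(x,\tau)$, for $x\in I$ and $|\tau|\le16w$. These coordinates preserve area. Also $|\tau|/3\le d\le|\tau|$ and $W\subset\{|\tau|\le15w\}$.

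Let each pixel contain its lower side but not its upper side. Write $\bar\eta(\tau)$ for the mean of a function $\eta(x,\tau)$ over $x\in I$. For pixel-constant $\eta$, the Cauchy–Schwarz inequality gives

$$\int_I|\eta(x,\tau)|\,dx\lesssim\sqrt{w/h}\,\|\eta\|,\qquad\Big|\int_0^\tau\bar\eta\Big|\lesssim\sqrt{|\tau|/w}\,\|\eta\|. \tag{3.5}$$

For $\varepsilon_W=\varepsilon1_W$, Lemma 2.1 gives

$$\Big|\int_{x_0}^x\varepsilon_W(x',\tau)\,dx'\Big|\lesssim\sqrt L\,\kappa w,\qquad\Big|\int_0^\tau\bar\varepsilon_W\Big|\lesssim\sqrt L\,s(|\tau|) \tag{3.6}$$

for all $x$ and $\tau$. Indeed, the coefficient vectors of these linear forms have norms $O(\sqrt{hw})$ and $O(h\sqrt{|\tau|/w})$, and each coefficient has variation $O(h)$ in $\tau$. In the first form, it suffices to take $x$ on pixel boundaries, at an additional cost $O(h\sqrt L)$.

**Step 2. The layer $|\tau|\le\rho$.** Index by $j$ the horizontal pixel sides over $I$ that meet $\{|\tau|\le\rho\}$. Each column contains $O(L)$ consecutive such sides. Let $[\eta]_j$ be the value of $\eta$ above side $j$ minus its value below.

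Let $m_j(\tau)$ be the proportion of $x\in I$ for which side $j$ separates the pixel containing $(x,0)$ from the pixel containing $(x,\tau)$. For pixel-constant $\eta$ and $|\tau|\le\rho$, telescoping gives

$$\bar\eta(\tau)-\bar\eta(0)=\operatorname{sgn}(\tau)\sum_jm_j(\tau)[\eta]_j. \tag{3.7}$$

For each sign of $\tau$, the vector $m(\tau)$ is nonnegative and coordinatewise nondecreasing in $|\tau|$. Its entries are at most $h/w$, so $|m(\tau)|\lesssim\kappa\sqrt L\to0$. By Lemma 2.1,

$$\Big|\sum_jm_j(\tau)[\varepsilon_W]_j\Big|\le C_0\sqrt L\,\big(|m(\tau)|+h\big). \tag{3.8}$$

One fixed vector can dominate all these sums. For each sign and each integer $l$ with $h\le2^l\le1$, consider the vectors $m(\tau)$ of that sign with norm at least $2^l$. If there are any, take their coordinatewise infimum. They form a chain, so the infimum also has norm at least $2^l$. Normalize these $O(L)$ infima to unit length, and let $m^*$ be their sum. Then

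$$|m^*|\lesssim L,\qquad m^*\cdot m(\tau)\ge\tfrac12|m(\tau)|-h. \tag{3.9}$$

For the second inequality, suppose that $|m(\tau)|\ge2h$ and choose $l$ with $2^l\le|m(\tau)|<2^{l+1}$. The corresponding term contributes at least $2^l$, and all other terms are nonnegative.

Define $r_W$ on the pixels adjacent to the sides $j$ by starting from zero at the bottom of each column and prescribing $[r_W]_j=2C_0\sqrt L\,m_j^*$. Set $r_W=0$ elsewhere. Partial summation over $O(L)$ terms has operator norm $O(L)$, so $\|r_W\|\lesssim hL^{5/2}$.

Now add one constant to $r_W$ on these same pixels, so that $\eta=\varepsilon_W-r_W$ satisfies $\bar\eta(0)=0$. This leaves the jumps $[r_W]_j$ unchanged. By (3.5) and (3.6), the constant is $O(\kappa L^{5/2})$. The pixels concerned have total area $O(whL)$, so

$$\|r_W\|\lesssim hL^3. \tag{3.10}$$

Equations (3.7)–(3.9) now give

$$\operatorname{sgn}(\tau)\,\bar\eta(\tau)\le3C_0h\sqrt L\qquad(|\tau|\le\rho). \tag{3.11}$$

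**Step 3. The field of a block.** Put
$$T(x,\tau)=\int_{x_0}^x\big(\eta(x',\tau)-\bar\eta(\tau)\big)dx',\qquad N(\tau)=\int_0^\tau\bar\eta.$$
By (3.5), (3.6) and (3.10), we have $|T|\lesssim L^3\kappa w$ and $|N(\tau)|\lesssim L^3s(|\tau|)$. By (3.11), we also have the one-sided bound $N(\tau)\le C\rho h\sqrt L\lesssim L^3R$ for $|\tau|\le\rho$.

Let $\varphi(\tau)$ equal $1$ for $|\tau|\le15w$, vanish for $|\tau|\ge16w$, and be affine in between. Define
$$\zeta_W=T\,(1,g'(x))+N\varphi\,(0,1)$$
over $I$, and extend it by zero. Since $T$ vanishes at both ends of $I$,
$$\operatorname{div}\zeta_W=\partial_xT+\partial_\tau(N\varphi)=\varepsilon_W-r_W+N\varphi'.$$
On the support of $\zeta_W$, the function $f$ depends only on the sign of $\tau$. Since $N(0)=0$, we obtain $\langle\operatorname{div}\zeta_W,f\rangle=0$.

The vector $(1,g'(x))$ is orthogonal to $\nu$ at $\tau=0$. Therefore
$$\zeta_W\cdot\nu\le CKw|T|+N_+\le CL^3R+N_+.$$
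The supports have bounded overlap, and $|\tau|>\rho$ implies $d>\rho/3$. Hence $\zeta=\sum_W\zeta_W$ satisfies (d). Likewise, $r=\sum_Wr_W$ satisfies $\|r\|^2\lesssim L^6h^2/w=L^6R$.

**Step 4. The remaining noise.** Let $A\subset\{d>2w\}$ be the part of $\Omega$ outside the blocks. By Lemma 2.2(b), write $\varepsilon1_A=\operatorname{div}\zeta_0$. Put $\chi=\min\{1,(d/w-1)_+\}$ and $\zeta'=\chi\zeta_0$. Then (b) and (c) hold.

The remainder $G_1$ is the sum of $\nabla\chi\cdot\zeta_0$ and the terms $N\varphi'$. It is $O(L^3h/w)$ and is supported on a set of area $O(w)$, which proves (a). We used Lemmas 2.1 and 2.2 only $O(1/h)$ times, so the failure probability is at most $n^{-2}$. ∎

**Proposition 3.1.** *(i) There is a pixel-constant $q_0\in\mathcal K$ such that*
$$\lambda\big(J(f)-\langle q_0,f\rangle\big)\lesssim L^7R,\qquad\lambda^2\big(\|q_0\|^2-\|p_0\|^2\big)\le CL^7R.$$

*(ii) With probability at least $1-n^{-2}$, there is a pixel-constant $q\in\mathcal K$ such that*
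$$\lambda\big(J(f)-\langle q,f\rangle\big)\lesssim L^7R,\qquad\|\lambda q-\lambda Pp_0-\varepsilon\|^2\lesssim L^7R.$$

*Proof.* We treat both parts together. Let $\Lambda=C_1L^3$, where $C_1$ is a large constant fixed in Step 3.

**Step 1. A field with room for corrections.** In case (i), let $a=0$, $\tilde s\equiv\kappa h$, and $\zeta=\zeta'=0$, $G_1=0$. In case (ii), let $a=\Lambda\kappa\lambda$ and $\tilde s=s$, and take $\zeta,\zeta',r,G_1$ from Lemma 3.3. Define
$$S(t)=\min\big\{R(e^{t/(32h)}-1),\ \Lambda\tilde s(t)\big\},\qquad b=\Lambda\tilde s(w),\qquad\lambda'=\lambda-\Lambda^2R.$$
The first branch of $S$ is active for $t\le32h$, and the second for $t\ge\rho/3$. Consequently, $S(0)=0$, $S=b$ on $[w,\infty)$, and

$$0\le S'\le\frac{S+R}{32h},\qquad\int_0^\infty S'^2\lesssim\Lambda^2LR. \tag{3.12}$$

For the last bound, the integral over $[0,\rho/3]$ is at most $S(\rho/3)(S(\rho/3)+R)/(32h)$. On $[\rho/3,w]$, we have $S'(t)^2\le\Lambda^2R/t$.

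Below, $S$ stands for $S(d)$. Set
$$Z_0=(\lambda'-a-b)z_\rho+a\,z_{16w}+(b-S)\nu.$$
By (3.2), $\lambda'-a-b\ge\lambda/2$. Thus $|Z_0|\le\lambda'-S$ everywhere, and $Z_0=(\lambda'-S)\nu$ on $\{d\le\rho\}$.

**Step 2. Making the divergence pixel-constant.** Let $G=\operatorname{div}Z_0+G_1$. Apply Lemma 2.2(a) in each pixel to obtain a field $\zeta''$ with $\operatorname{div}\zeta''=PG-G$. We claim that

$$|\zeta''|\le S/2+CL^3R. \tag{3.13}$$

By (3.12), $S+R$ varies by a factor of at most $2$ on a pixel. The term $-S'\nabla d\cdot\nu$ of $G$ therefore contributes at most $(S+R)/4$. The term $G_1$ contributes $O(L^3R)$.

On a pixel contained in $\{d\le\rho\}$, the rest of $G$ is $(\lambda'-S)\operatorname{div}\nu$. It contributes
$$O\big(h^2\lambda K/w+hK(S+R)\big)=O(R)+o(1)S.$$
On any other pixel, $S\ge\Lambda\kappa h$ and the rest of $G$ is $O(\lambda K)=O(\kappa)$, which contributes $O(S/\Lambda)$. This proves (3.13).

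The field $Z=Z_0+\zeta+\zeta'+\zeta''$ has pixel-constant divergence. We take $\lambda^{-1}\operatorname{div}Z$ as $q_0$ in case (i) and as $q$ in case (ii).

**Step 3. The bound $|Z|\le\lambda$.** In case (i), this follows from (3.13). In case (ii), we use the inequality
$$|A\nu+\zeta|\le A+\zeta\cdot\nu+\frac{|\zeta|^2}{2A}\qquad(A>0).$$
Take $A=\lambda/2$ on $\{d\le\rho\}$ and $A=a$ on $\{\rho<d\le16w\}$. In both regions, $|Z_0-A\nu|\le\lambda'-S-A$. By (3.2), the quantity $|\zeta|^2/A$ is $O(L^6R)$ in the first region and $O(L^6\kappa h/\Lambda)=O(S/C_1^2)$ in the second. Lemma 3.3(c), (d) and (3.13) now give, on all of $\Omega$,
$$|Z|\le\lambda-C_1^2L^6R-S/2+CS/C_1+CL^6R,$$
with $C$ independent of $C_1$. For large $C_1$, the right side is at most $\lambda$. Hence $q_0,q\in\mathcal K$.

**Step 4. The estimates.** By (3.3), (3.13), Lemma 3.3(b) and $S(0)=0$,
$$\langle\operatorname{div}Z,f\rangle=\lambda'J(f)+O(L^3R).$$
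This proves the first inequality in both cases.

Put $G_2=\operatorname{div}((b-S)\nu)$. Integration over the level curves of $d$ gives
$$\int|G_2|\lesssim b,\qquad\|G_2\|^2\lesssim b^2K^2w+\int S'^2\lesssim L^7R.$$
In case (i), $\lambda q_0=P((\lambda'-b)p_\rho+G_2)$ and $b=\Lambda\kappa h$. By Lemma 3.2,
$$\lambda^2\|q_0\|^2\le\lambda^2\|p_0\|^2+C\lambda^2K^2\rho+C\lambda Kb+\|G_2\|^2\le\lambda^2\|p_0\|^2+CL^7R.$$
In case (ii), $\lambda q=P\operatorname{div}Z_0+\varepsilon-r+PG_1$ and $b=\Lambda h$. Lemma 3.2 and (3.2) give
$$\|\operatorname{div}Z_0-\lambda p_0\|^2\lesssim\lambda^2K^2\rho+a^2K^2w+(b+\Lambda^2R)^2K+\|G_2\|^2\lesssim L^7R.$$
Together with Lemma 3.3(a), this completes the proof. ∎

### 3.3. Performance analysis

**Theorem 3.2** (Oracle inequality for the CNC-TV estimator). *Let $\lambda$ satisfy (3.1). For every $\theta^*\in\mathbb R^n$ and every $f\in\mathcal S_\lambda(M)$, with probability at least $1-n^{-2}$, the estimator (1.3) satisfies*

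$$\|\hat\theta-\theta^*\|^2\le C\|Pf-\theta^*\|^2+\frac{C\log^7n}{n^{3/4}\sqrt\lambda}. \tag{3.14}$$

*Proof.* Put $\bar\theta=Pf$, $e=\hat\theta-\bar\theta$ and $v=f-\frac\lambda\gamma p_0$. By Lemma 3.1,
$$\mathrm{TV}(Pv)\le J(v)=\langle p_0,v\rangle=J(f)-\tfrac\lambda\gamma\|p_0\|^2.$$
Using $Pv$ in the minimum that defines $H(\hat\theta)$, we get
$$H(\hat\theta)\le\lambda J(f)-\frac{\lambda^2}{2\gamma}\|p_0\|^2+\lambda\langle Pp_0,e\rangle+\frac\gamma2\|e\|^2.$$
Replacing TV by its lower bound $\langle q_0,\cdot\rangle$ in the minimum that defines $H(\bar\theta)$, we get
$$H(\bar\theta)\ge\lambda\langle q_0,f\rangle-\frac{\lambda^2}{2\gamma}\|q_0\|^2.$$
Proposition 3.1(i) therefore yields

$$H(\hat\theta)-H(\bar\theta)\le\lambda\langle Pp_0,e\rangle+\tfrac\gamma2\|e\|^2+CL^7R. \tag{3.15}$$

On the event of Proposition 3.1(ii),

$$\lambda\mathrm{TV}(\hat\theta)-\lambda\mathrm{TV}(\bar\theta)\ge\lambda\langle q,\hat\theta\rangle-\lambda J(f)\ge\lambda\langle q,e\rangle-CL^7R. \tag{3.16}$$

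The cost at $\hat\theta$ is at most the cost at $\bar\theta$. Inserting (3.15) and (3.16) gives
$$\frac{1-\gamma}2\|e\|^2\le\langle\theta^*-\bar\theta,e\rangle+\langle\varepsilon+\lambda Pp_0-\lambda q,e\rangle+CL^7R.$$
The Cauchy–Schwarz inequality and Proposition 3.1(ii) imply $\|e\|^2\lesssim\|\theta^*-\bar\theta\|^2+L^7R$. Since $R=n^{-3/4}\lambda^{-1/2}$, this proves (3.14). ∎

Our lower bounds use perturbations of the disc $E$ with center $(\frac12,\frac12)$ and radius $\frac14$. Fix a nonzero smooth function $0\le\psi\le1$ supported in $(-1,1)$. Let $hL\le t\le1/L$ and $0<\delta\le h$. Choose $m\asymp1/t$ angles $\vartheta_i$ at mutual distances at least $4t$. For $\omega\in\{\pm1\}^m$, let $E_\omega$ have radial function
$$\tfrac14+\delta\sum_i\omega_i\psi\big((\vartheta-\vartheta_i)/t\big).$$

Then $P(1_{E_\omega}-1_E)=\sum_ig_i^{\omega_i}$, where $g_i^+\ge0\ge g_i^-$ and different indices involve different pixels. Each $g_i^\pm$ is $O(\delta/h)$, is supported on $O(t/h)$ pixels, and has $L^1$ norm of order $\delta t$. These facts and the formula for arc length give

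$$\|g_i^\pm\|^2\asymp\|g_i^+-g_i^-\|^2\asymp\frac{\delta^2t}h,\qquad J(1_{E_\omega})\le J(1_E)+C\Big(\delta+\frac{\delta^2}{t^2}\Big). \tag{3.17}$$

**Theorem 3.3** (Nearly minimax rate). *Fix $\sigma>0$, $\gamma\in(0,1)$, $\alpha\in(1,2]$ and $M\ge M_0$, where $M_0$ is an absolute constant. With $\lambda=n^{-(5-2\alpha)/(4\alpha+2)}$, the estimator (1.3) satisfies*
$$\sup_{f\in\mathcal C_\alpha(M)}\mathbb E\|\hat\theta-Pf\|^2\le Cn^{-\frac{4\alpha-1}{4\alpha+2}}\log^7n,$$
*where $y=Pf+\varepsilon$. Every estimator $\tilde\theta$ satisfies*
$$\sup_{f\in\mathcal C_\alpha(M)}\mathbb E\|\tilde\theta-Pf\|^2\ge c\,n^{-\frac{4\alpha-1}{4\alpha+2}}.$$

*Proof.* This $\lambda$ satisfies (3.1), and
$$w=h^{3/(2\alpha+1)},\qquad K=w^{\alpha-2},\qquad w^\alpha=\kappa h,\qquad R=w^{2\alpha}/h=n^{-\frac{4\alpha-1}{4\alpha+2}}.$$

Given $f\in\mathcal C_\alpha(M)$, convolve each $\beta_k$ with an even smooth probability kernel of width $w$. The curve moves by $O(w^\alpha)$, and its derivative changes by $O(w^{\alpha-1})=o(1)$. The new second and third derivatives are $O(w^{\alpha-2})$ and $O(w^{\alpha-3})$. The smoothed curves therefore define some $\bar f\in\mathcal S_\lambda(M')$, with $M'$ depending only on $M$.

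By invariance of winding numbers, $\bar f=f$ outside an $O(w^\alpha)$-neighborhood of the edges. This neighborhood meets $O(1/h)$ pixels and occupies a fraction $O(w^\alpha/h)$ of each. Hence $\|P\bar f-Pf\|^2\lesssim w^{2\alpha}/h=R$. Theorem 3.2 now gives the upper bound, since its exceptional event contributes $O(1/n)$ by Theorem 3.1 and the Cauchy–Schwarz inequality.

For the lower bound, take $t=w$ and $\delta=w^\alpha$. All the functions $1_{E_\omega}$ then lie in $\mathcal C_\alpha(M_0)$, and $\Delta_i=\|g_i^+-g_i^-\|\asymp h$ by (3.17). Following Assouad's method [23], give $\omega$ the uniform prior. The problem splits into $m$ independent two-point problems, and the Bayes risk is at least
$$\sum_i\frac{\Delta_i^2}4\,\mathbb P\Big(N(0,1)>\frac{\Delta_i}{2\sigma h}\Big)\gtrsim\frac{h^2}w=R.\qquad∎$$

### 3.4. A finite form of the model

The minimization over functions in (2.2) can be made finite. Let $\mathrm{TV}'$ be defined as in (2.2), with $u$ restricted to continuous piecewise linear functions that vanish on $\partial\Omega$, on a uniform triangulation of mesh $h^8$. This is a second-order cone program of size polynomial in $n$. We have
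$$\mathrm{TV}\le\mathrm{TV}'\le(1+1/n)\,\mathrm{TV}.$$

To see this, take a minimizer $u$ in (2.2). Contract it about the center of $\Omega$ by the factor $1-4h^4$, mollify at radius $h^4$, and interpolate. This increases $J$ by a factor of at most $1+O(h^4)$ and changes $u$ by $O(h^4J(u))$ in $L^1$. Restoring the averages with one bump in each pixel costs $O(h^3J(u))$.

The proof of Theorem 3.2 uses TV only through the lower bounds $\langle q,\cdot\rangle$ and $\langle q_0,\cdot\rangle$ and the upper bounds at $Pf$ and $Pv$. Replacing TV by $\mathrm{TV}'$ thus adds only $O(\lambda/n)=O(R)$. Theorems 3.1–3.3 therefore also hold for this finite model.

## 4. Comparison with other models

### 4.1. Finite-difference models

Let $D$ record the differences between horizontally and vertically adjacent pixels. In our normalization, the convexity condition of [1, 4] for the penalty (2.1) reads

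$$\lambda|BD\theta|^2\le\|\theta\|^2\quad\text{for all }\theta. \tag{4.1}$$

The case $B=0$ is the usual anisotropic TV.

**Theorem 4.1.** *There is $f\in\mathcal C_2(M_0)$ with the following property. Let $y=Pf+\varepsilon$. For all deterministic $\lambda>0$ and $B$ satisfying (4.1), any minimizer $\tilde\theta$ of $\frac12\|y-\theta\|^2+\lambda\Psi_B(D\theta)$ satisfies*
$$\mathbb E\|\tilde\theta-Pf\|^2\ge cn^{-1/2}.$$

*Proof.* Let $f$ be the indicator of a smooth convex set whose boundary contains the segment from $(0.4,0.4)$ to $(0.6,0.6)$. Along this segment there is a set $\mathcal I$ of at least $c\sqrt n$ pixels of value $1/2$, each with two neighbors of value $1$ and two of value $0$.

Put $H_B(\theta)=\lambda\|D\theta\|_1-\lambda\Psi_B(D\theta)$. By (4.1), both $H_B$ and $\frac12\|\cdot\|^2-H_B$ are convex. Hence the gradient of $H_B$ with respect to $\langle\cdot,\cdot\rangle$ is $1$-Lipschitz. Write $e=\tilde\theta-Pf$, $u=\nabla H_B(Pf)$ and $e'=\nabla H_B(\tilde\theta)-u$, so that $\|e'\|\le\|e\|$.

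Suppose that $|e|<1/4$ at a pixel $i\in\mathcal I$ and at its four neighbors. Then the four sign terms in the optimality condition at $i$ cancel, and $e_i-e_i'=\varepsilon_i+u_i$. If this supposition fails, one of those five pixels has squared error at least $1/16$. Therefore
$$\sum_{i\in\mathcal I}\min\{(\varepsilon_i+u_i)^2,1/16\}\lesssim n\|e\|^2.$$
Since $u$ is deterministic, each summand has expectation at least a positive constant depending only on $\sigma$. ∎

### 4.2. The isotropic TV model

**Theorem 4.2.** *Let $\theta^*=P1_E$, where $E$ is the disc of Section 3.3. For every deterministic $\lambda>0$, the estimator (1.2) satisfies*
$$\mathbb E\|\hat\theta_{TV}-\theta^*\|^2\ge c\,n^{-3/5}\log^{-8}n.$$

*Proof.* Put $f=1_E$, $e=\hat\theta_{TV}-\theta^*$ and $\hat q=(\varepsilon-e)/\lambda$. Optimality means that $\hat q\in\mathcal K$ and $\langle\hat q,\hat\theta_{TV}\rangle=\mathrm{TV}(\hat\theta_{TV})$.

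The noise events used below have joint probability tending to one. We show that $\|e\|^2\gtrsim h^{6/5}L^{-8}$ on their intersection. We may assume that $\|e\|\le h^{3/5}$, and in particular that $\hat\theta_{TV}\ne0$.

**Step 1. Large $\lambda$.** By Lemma 2.2(b) and (F2),
$$\lambda\mathrm{TV}(\hat\theta_{TV})=\langle\varepsilon-e,\hat\theta_{TV}\rangle\le\big(ChL^{3/2}+\|e\|\big)\mathrm{TV}(\hat\theta_{TV}).$$
This settles the case $\lambda\ge h^{3/5}$.

From now on, let $\lambda<h^{3/5}$. Put $\tilde\lambda=\max\{\lambda,hL^{48}\}$, and define $w,\kappa,R$ from $\tilde\lambda$. Then $R\ge h^{6/5}$ and $h^{1/10}\le\kappa\le L^{-12}$.

**Step 2. The residual is almost a subgradient at $f$.** We claim that

$$\lambda\big(J(f)-\langle\hat q,f\rangle\big)\lesssim L^7R. \tag{4.2}$$

Suppose first that $\lambda=\tilde\lambda$, and apply Proposition 3.1(ii) to $f$. The disc has a subgradient independent of $n$, so $\|p_0\|\lesssim1$ by (3.4). The left side of (4.2) equals
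$$\lambda J(f)-\lambda\mathrm{TV}(\hat\theta_{TV})+\langle\varepsilon-e,e\rangle.$$
This is at most
$$\lambda\big(J(f)-\langle q,f\rangle\big)+\langle\varepsilon-\lambda q,e\rangle\lesssim L^7R+\big(\lambda+\sqrt{L^7R}\big)h^{3/5}\lesssim L^7R.$$

Suppose next that $\lambda<hL^{48}$, so that $R=hL^{-24}$. Let $\hat u$ attain the minimum in (2.2) for $\hat\theta_{TV}$. Put
$$u=\hat u-f,\qquad\ell=h^{14/15},\qquad\chi=\min\{1,\exp(1-d/\ell)\},\qquad X=\int\chi|\nabla\hat u|.$$
Then $Pu=e$ and $|\nabla\chi|\le\chi/\ell$. The Poincaré inequality in each pixel gives $\int\chi|u-e|\lesssim h(X+1)$. Hence
$$Y:=\ell^{-1}\int\chi|u|\lesssim h^{1/15}(X+1)+\ell^{-1/2}\|e\|\lesssim h^{1/15}(X+1).$$

Fix a Lipschitz field $z$, compactly supported in $\Omega$, with $|z|\le1$ and $z=\nu$ on $\partial E$. Then
$$X\ge\langle\operatorname{div}(\chi z),\hat u\rangle\ge J(f)-CY,$$
and so $X\ge J(f)-Ch^{1/15}$. Since $\chi=1$ near $\partial E$, we also have
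$$\langle\hat q,(1-\chi)u\rangle\le J((1-\chi)u)\le J(\hat u)-X+Y.$$
Using $\langle\hat q,\hat u\rangle=J(\hat u)$, we obtain
$$\langle\hat q,f\rangle\ge X-Y-\langle\hat q,\chi e\rangle-\langle\hat q\chi,u-e\rangle.$$

Testing $\hat q\in\mathcal K$ on single pixels gives $|\hat q|\le4/h$. On each pixel, $u-e$ has mean zero and $\chi$ oscillates by $O(h^{1/15}\chi)$. The last inner product is therefore $O(h^{1/15}(X+1))$. Moreover,
$$\lambda\langle\hat q,\chi e\rangle\le\langle\chi\varepsilon,e\rangle\lesssim\sqrt{L\ell}\,h^{3/5}=\sqrt L\,h^{16/15}.$$
Combining these bounds, the left side of (4.2) is at most $CL^{48}h^{16/15}\le R$. This proves the claim.

**Step 3. Testing with perturbed discs.** In (3.17), take $t=wL^8$ and $\delta=c_1\kappa hL^{12}\le h$, with $c_1$ a small constant. Choose each $\omega_i$ to maximize $\langle\varepsilon,g_i^{\omega_i}\rangle$.

These $m$ maxima are independent. Their means are of order $\delta\sqrt{ht}$, and their variances are $O(\delta^2ht)$. By Chebyshev's inequality, with probability tending to one,
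$$\langle\varepsilon,1_{E_\omega}-f\rangle\ge c\,\delta\sqrt{h/t}=c\,\delta\kappa L^{-4}.$$

On the other hand, $\hat q\in\mathcal K$, (3.17) and (4.2) give
$$\langle\varepsilon-e,1_{E_\omega}-f\rangle\le C\lambda\delta+C\tilde\lambda\delta^2/t^2+CL^7R.$$
The middle term equals $Cc_1\delta\kappa L^{-4}$. The other two terms are $o(\delta\kappa L^{-4})$, because $\lambda\le h^{3/5}$ and $\delta\kappa L^{-4}=c_1L^8R$.

For small $c_1$, it follows that $\langle e,1_{E_\omega}-f\rangle\gtrsim\delta\kappa L^{-4}$. Since $\|P(1_{E_\omega}-f)\|\lesssim\delta/\sqrt h$, we conclude that
$$\|e\|^2\gtrsim\kappa^2hL^{-8}=RL^{-8}\ge h^{6/5}L^{-8}.\qquad∎$$

The exponent $3/5$ is exact at the disc. For $\lambda$ in the range (3.1), the proof of Theorem 3.2 with $H$ omitted gives, with probability at least $1-n^{-2}$,
$$\|\hat\theta_{TV}-\theta^*\|^2\lesssim\lambda^2+L^7n^{-3/4}\lambda^{-1/2}.$$
At $\lambda=n^{-3/10}$, this is $O(n^{-3/5}L^7)$. The non-convex term removes the contrast error $\lambda^2$, which allows the much larger value $\lambda=n^{-1/10}$.

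## 5. Conclusions

For area-sampled piecewise constant images with separated $C^\alpha$ edges, $1<\alpha\le2$, and jumps bounded below, the isotropic CNC-TV model is minimax optimal up to a logarithmic factor at every fixed noise level. For $\alpha>11/8$, it improves on isotropic TV with any deterministic $\lambda$ by a power of $n$. This gives a rate-level answer to the question of [1]. It also addresses the choice of $B$ left open there: once the TV is isotropic, the plain Moreau envelope already attains the best possible exponent on these classes. With anisotropic finite differences, no fixed $B$ obeying the convexity condition does so.

The results do not cover corners, junctions or smoothly varying intensities. The choice of $\lambda$ uses $\alpha$, and the power of the logarithm has not been optimized. The finite model of Section 3.4 has polynomial size but is far from practical. Whether a cheaper isotropic discretization attains the same rate remains open.
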